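# A Short Proof of Safety and Ultimate Boundedness for Adaptive Impedance Control under State and Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator in contact with a person must yield to applied forces while respecting its joint and torque limits. Lawan, Han, Carrasco, Lennox and Cheng designed an adaptive impedance controller for this task and showed torque satisfaction, invariance of a safe set, and uniform ultimate boundedness of the tracking error. We give an elementary proof of all three conclusions. As in their analysis, we consider solutions in a compact operating set, with admissible wrenches and disturbances of bounded size and rate. We also make explicit three side conditions that their analysis uses: a large enough penalty weight, an accurately initialised safety observer, and a nonsingular Jacobian or bounded reference. Invariance follows from one scalar comparison lemma. Ultimate boundedness follows from the equation of motion, because bounded torque and acceleration force a bounded wrench away from singularities. The proof needs no nonsmooth calculus, no sensitivity theory for quadratic programs, and no Lyapunov analysis of the adaptation laws.

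## I. Introduction

Impedance control prescribes how a robot should move in response to contact forces [3]. The prescribed motion may violate joint or actuator limits, and the robot's dynamics are rarely known exactly. Lawan et al. [1] address both difficulties by placing a quadratic program (QP) inside an adaptive loop. The QP imposes nonsmooth control barrier functions (NCBFs) as hard constraints and penalises torque violations. A fuzzy approximator, a sliding-mode term and two disturbance observers (DOBs) handle the uncertainty. Their Theorem 1 states that the torque limits hold, the safe set is forward invariant, and the impedance tracking error is uniformly ultimately bounded (UUB).

The proof in [1] draws on several theories. Torque satisfaction is quoted from exact penalty theory [4]. Invariance uses the set-valued Lie derivative theorem of [5], a DOB margin from [6], and Lipschitz continuity of the QP solution, for which a constraint qualification is verified. Ultimate boundedness uses two Lyapunov functions, properties of parameter projection, a hyperbolic-tangent inequality [7], and a transfer from joint space to task space.

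Simpler arguments exist for related safety problems. Building on [8], Alan et al. [9, Lemma 1 and Thm. 1] show that a constant margin exceeding the observer error protects a continuously differentiable barrier. A revision [2] of [1] changes the controller to use a direct margin of this kind, together with a neural approximator. Its analysis is still set up with set-valued Lie derivatives, QP regularity, projection and the hyperbolic-tangent inequality.

We prove the theorem of [1] with its controller unchanged. Three ideas are borrowed: domination of the observer error [9], [2], the chaining of differential inequalities used for high-order barriers [10], and the classical multiplier argument for exact penalties [4]. Each is proved where it is needed. The *contributions* are the following.

1. The original margin already dominates the observer error, by the arithmetic–geometric mean inequality. Each half of the NCBF then reduces to a continuously differentiable speed limit, so invariance becomes a scalar comparison.
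2. Ultimate boundedness is deduced from the torque and acceleration bounds on the compact operating set assumed in [1]. This replaces the whole composite Lyapunov argument.
3. The theorem specifies no value for the ultimate bound. A separate proposition gives an explicit, gain-dependent joint-space bound when the QP correction is bounded.

**Notations.** We write $s_+=\max\{s,0\}$ and use $\|\cdot\|$ for the Euclidean norm. Vector inequalities are componentwise, and positive-definite matrices are symmetric. Solutions have locally absolutely continuous states, and relations involving derivatives hold almost everywhere.

## II. Problem Formulation

The manipulator has joint state $x=(q,\dot q)\in\mathbb R^{2n}$, pose $z=h_z(q)\in\mathbb R^6$, and dynamics

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+\tau_d=u+J(q)^\top F_h, \tag{1}$$

where $M,C,G$ are continuous and $F_h$ is the measured wrench. The impedance trajectory is $z_{\rm imp}=z_d-y$, where

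$$M_d\ddot y+B_d\dot y+K_d y=F_h \tag{2}$$

and $M_d,B_d,K_d$ are positive definite. The torque limits define $\mathcal U=[\tau_{\min},\tau_{\max}]$.

Assumptions 1–3 below are the parts of Assumptions 1–3 of [1] that we use.

**Assumption 1.** The signals $z_d$ and $\tau_d$ are bounded, and $h_z$ and $J$ are smooth.

**Assumption 2.** The state $x(t)$ lies in a fixed compact operating set $\mathcal X$.

In [1], compactness is imposed on a larger vector whose first $2n$ entries are $x$.

The aim is to show that $u$ stays in $\mathcal U$, that $x$ stays in the safe set of Section III-B, and that $z_{\rm imp}-z$ is UUB. The last property means that $\|z_{\rm imp}-z\|$ stays below a constant independent of the solution, after a delay depending only on a bound for the initial state.

## III. Methodology

This section recalls the controller of [1].

### A. Torque Law and Disturbance Observer

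The applied torque is $u=T(\ddot q_{\rm cmd})$, where

$$T(a)=\hat M\,(a+\ddot q_s-\hat d_c-\hat f)+\hat C\dot q+\hat G-J^\top F_h. \tag{3}$$

Here $\hat M,\hat C,\hat G$ form the nominal model, $\ddot q_s$ is the sliding-mode term, $\hat d_c$ is the compensation DOB, and $\hat f$ is the fuzzy estimate. The lumped disturbance $d_{\rm CBF}$ of [1, Sec. III-C] is the remainder in

$$\ddot q=\ddot q_{\rm cmd}+\ddot q_s+d_{\rm CBF}. \tag{4}$$

**Assumption 3.** The signal $d_{\rm CBF}$ is Lipschitz in time, with $\|d_{\rm CBF}\|\le\bar\omega_0$ and $\|\dot d_{\rm CBF}\|\le\bar\omega_1$.

The safety DOB and its error are

$$\hat d_o=\ell_o+\alpha_o\dot q,\qquad \dot\ell_o=-\alpha_o(\ddot q_{\rm cmd}+\ddot q_s+\hat d_o),\qquad e_o=\hat d_o-d_{\rm CBF}. \tag{5}$$

### B. NCBF Acceleration Bounds

Each joint has a speed limit $V_i>0$. Joints in $\mathcal J_p$ also have a position limit $Q_i>0$, and the remaining joints form $\mathcal J_v$. For an even integer $l\ge2$, let

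$$h_i(x)=\begin{cases}V_i-\dot q_i,& i\in\mathcal J_v,\\[2pt] 1-(q_i/Q_i)_+^{\,l}-(\dot q_i/V_i)_+,& i\in\mathcal J_p.\end{cases} \tag{6}$$

The NCBF of joint $i$ is $\min\{h_i(x),h_i(-x)\}$. The safe set $\mathcal C^*$ is the set on which all the NCBFs are nonnegative. The upper acceleration bounds are

$$\alpha_{B,i}(x)=\begin{cases}\gamma_v h_i(x),& i\in\mathcal J_v,\\[2pt] V_i\left(-l\,\dfrac{\dot q_i}{Q_i}\,(q_i/Q_i)_+^{\,l-1}+\gamma_p h_i(x)\right),& i\in\mathcal J_p,\end{cases} \tag{7}$$

and the lower bounds are $\alpha_A(x)=-\alpha_B(-x)$.

### C. Soft-Constrained Optimisation

Put $(\gamma_i,c_i)=(\gamma_v,1)$ on $\mathcal J_v$ and $(\gamma_i,c_i)=(\gamma_p,V_i)$ on $\mathcal J_p$. The design parameters satisfy $\beta,\nu,\gamma_i>0$ and $\nu+\gamma_i<2\alpha_o$. The margin is

$$m_i=\frac{c_i\bar\omega_1^2}{2\nu\beta}+\frac{\beta}{2c_i(2\alpha_o-\nu-\gamma_i)}. \tag{8}$$

Let $\phi(a)=\frac12\|a-\ddot q_{\rm nom}\|^2$, where $\ddot q_{\rm nom}$ is the nominal acceleration. For $\rho,\varepsilon_s>0$, the pair $(\ddot q_{\rm cmd},s^*)$ solves

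$$\min_{a,\;s\ge0}\ \ \phi(a)+\rho\mathbf 1^\top s+\tfrac{\varepsilon_s}{2}\|s\|^2 \tag{9a}$$

subject to

$$\alpha_A+m\le a+\ddot q_s+\hat d_o\le\alpha_B-m, \tag{9b}$$

$$\tau_{\min}-s\le T(a)\le\tau_{\max}+s. \tag{9c}$$

The *hard problem* is (9) with $s=0$. The wrench is *admissible*, written $F_h\in\mathcal F(x)$, when the hard problem is feasible.

A feasible strictly convex QP has Lagrange multipliers [11, Secs. 5.2.3 and 5.5]. Thus, if $\phi^\circ$ is the optimal value of the hard problem, its torque multipliers $\mu_1,\mu_2\ge0$ satisfy

$$\phi^\circ\le\phi(a)+\mu_1^\top(T(a)-\tau_{\max})+\mu_2^\top(\tau_{\min}-T(a)) \tag{10}$$

for every $a$ obeying (9b).

## IV. Main Results

**Lemma 1 (scalar comparison).** Let $g:[0,\infty)\to\mathbb R$ be locally absolutely continuous, let $b\in\mathbb R$, and let $\lambda\ge0$. If $\dot g\le-\lambda(g-b)$ almost everywhere on $\{g>b\}$, then

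$$g(t)\le b+e^{-\lambda t}(g(0)-b)_+\qquad(t\ge0).$$

*Proof.* The function $e^{\lambda t}(g-b)_+$ is locally absolutely continuous. On $\{g>b\}$ its derivative is nonpositive almost everywhere. Elsewhere it takes its minimum value, so its derivative vanishes wherever it exists for $t>0$. Hence it is nonincreasing. ∎

The analysis in [1] uses three conditions that appear outside its theorem statement. We collect them here.

**Assumption 4 (side conditions).**

- (a) At each time, the hard problem has torque multipliers with $\mu_1+\mu_2\le\rho\mathbf 1$.
- (b) The safety DOB satisfies $|e_{o,i}(0)|\le m_i$ for every $i$.
- (c) At least one of the following holds: $J$ has rank six on $\mathcal X$; the wrench $F_h$ has a fixed bound; or $z_{\rm imp}=h_z(q_{\rm imp})$ for a joint reference $q_{\rm imp}$ in a fixed bounded set.

Condition (a) is the penalty requirement in [1, Sec. V and Appendix].

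Condition (b) relaxes the zero initial observer error assumed in [1, Sec. III-D]. That passage uses the symbol of the compensation DOB's error, but the margin it introduces concerns the safety DOB. We read it as $e_o(0)=0$, which is also how [2, Sec. III-C] refers to this assumption.

For (c), the analysis in [1] uses both the first and the third alternatives. Its Proposition 1 excludes singularities from the operating set, and its Lemma 1 requires a bounded joint reference. Either one suffices here. Section VI shows that none of (a)–(c) can simply be omitted.

**Theorem 1 (Theorem 1 of [1]).** Consider a solution of (1)–(9) on $[0,\infty)$ under Assumptions 1–3, with $F_h(t)\in\mathcal F(x(t))$ at all times.

- (i) Under Assumption 4(a), $u(t)\in\mathcal U$ for all $t\ge0$.
- (ii) Under Assumption 4(b), $x(0)\in\mathcal C^*$ implies $x(t)\in\mathcal C^*$ for all $t\ge0$.
- (iii) Under Assumptions 4(a) and 4(c), the error $z_{\rm imp}-z$ is UUB.

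These statements hold however $\ddot q_{\rm nom}$, $\ddot q_s$, $\hat d_c$ and $\hat f$ are generated. In particular, they hold for the update laws of [1].

*Proof.* The proof is in the Appendix. ∎

**Remark 1.** As in [1], the hypotheses concern a solution defined for all time. The proof applies to every such solution, so it needs neither uniqueness nor regularity of the QP solution map. The barrier-validity condition [1, Assumption 4] is also unused. Admissibility is written for $t>0$ in [1]. For continuous data it extends to $t=0$ by taking a limit point of feasible accelerations.

The next result is not needed for Theorem 1. It shows how the tracking error depends on the feedback gains, using the error splitting of [1].

Let $K_r=\operatorname{diag}(k_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$ be positive definite, with $K_v=K_r+\Lambda$ and $K_p=K_r\Lambda$. Write $e=q_{\rm ref}-q$, $e_{\rm imp}=q_{\rm imp}-q$ and $r=\dot e+\Lambda e$. The controller of [1] uses

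$$\begin{aligned}\ddot q_{\rm nom}&=\ddot q_{\rm imp}+K_v\dot e_{\rm imp}+K_pe_{\rm imp},\\ \ddot q_{\rm ref}&=\ddot q_{\rm cmd}-K_v\dot e-K_pe,\\ \ddot q_{s,i}&=\hat w_i\tanh(\kappa r_i\hat w_i/\varepsilon_i),\end{aligned} \tag{11}$$

where $\kappa,\varepsilon_i>0$ and $\hat w_i$ is an adaptive gain. The QP correction is $\ddot q_{\rm QP}=\ddot q_{\rm nom}-\ddot q_{\rm cmd}$.

**Proposition 1.** Suppose that (4), (11) and Assumption 3 hold, and that $\Delta_i=\limsup_{t\to\infty}|\ddot q_{{\rm QP},i}|$ is finite. Then

$$\limsup_{t\to\infty}|e_{{\rm imp},i}|\le\frac{\bar\omega_0+\Delta_i}{k_i\lambda_i},\qquad \limsup_{t\to\infty}|\dot e_{{\rm imp},i}|\le\frac{2(\bar\omega_0+\Delta_i)}{k_i}.$$

*Proof.* Put $r_{\rm mm}=\dot e_{\rm imp}+\Lambda e_{\rm imp}-r$. Equations (4) and (11) give

$$\dot r=-K_rr-\ddot q_s-d_{\rm CBF},\qquad \dot r_{\rm mm}=-K_rr_{\rm mm}+\ddot q_{\rm QP},\qquad \dot e_{\rm imp}=-\Lambda e_{\rm imp}+r+r_{\rm mm}.$$

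Since $r_i\ddot q_{s,i}\ge0$, Lemma 1 applied to $\pm r_i$ gives $\limsup|r_i|\le\bar\omega_0/k_i$. Now apply it to the other two equations, starting from arbitrarily late times. The second yields $\limsup|r_{{\rm mm},i}|\le\Delta_i/k_i$, and the third then yields the position bound. Substituting these bounds into the third equation gives the velocity bound. ∎

## V. Tuning Guidelines

**Safety margin.** The parameters $\nu$ and $\beta$ enter the proof only through $m_i\ge\bar\omega_1/\alpha_o$. Any constant margin with this property gives the same theorem, provided its hypotheses hold for that margin. This agrees with the designs in [9] and [2].

**Tracking gains.** If the QP eventually leaves the nominal command unchanged, Proposition 1 gives the joint error bound $\bar\omega_0/(k_i\lambda_i)$. When $z_{\rm imp}=h_z(q_{\rm imp})$, a Lipschitz constant of $h_z$ on a set containing both trajectories converts this into a task-space bound. Learning enters only through the residual bound $\bar\omega_0$. Unlike the intermediate Lyapunov estimates in [1], the proposition does not display the adaptation rates.

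## VI. Validation of the Side Conditions

### A. Setup

The two examples below use an exact model with $M=I$ and $C=G=\tau_d=0$. All joints lie in $\mathcal J_v$, with $\gamma_vV_i>m_i$. The impedance trajectory starts at rest at $z_d=h_z(q(0))$, and $q_{\rm imp}$ starts at rest at $q(0)$.

Start the reference model at $x(0)$, and start the adaptive parameters and $\hat d_c$ at zero. Under the update laws of [1], the signals $r,\hat f,\ddot q_s,\hat d_c,d_{\rm CBF}$ then remain zero, and $\hat d_o(t)=e^{-\alpha_ot}\hat d_o(0)$.

### B. Results

*1) Observer initialisation.* Take $F_h=0$, $\dot q_1(0)=V_1$ and $\hat d_{o,1}(0)=-2\gamma_vV_1$, with the other components zero. Then $x(0)\in\mathcal C^*$, but (9b) forces $\ddot q_1(0)\ge m_1>0$. The state leaves $\mathcal C^*$ at once, although the compensation DOB is exact.

This motion is bounded. Indeed, (9b) bounds $\dot q_1$, and $\dot q_1+\gamma_vq_1$ has derivative $\mp(\gamma_vV_1-m_1)-\hat d_{o,1}$ whenever $\pm q_1$ is large. So $\mathcal X$ and $\mathcal U$ can be chosen to contain the motion and its torque, and (ii) fails without a condition on $e_o(0)$.

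*2) Singular configurations.* Start at rest with $\hat d_o(0)=0$, at a configuration where $J^\top v=0$ for some $v\ne0$. Take $M_d=B_d=K_d=I$ and $F_h=tv$. Then $y$ is parallel to $v$, a direction annihilated by the damped inverse that generates $q_{\rm imp}$ in [1]. The robot stays at rest with $u=0$, and the wrench is admissible if $0\in\mathcal U$. Yet $\|z_{\rm imp}-z\|=\|y\|\to\infty$, so (iii) fails without (c).

*3) Penalty weight.* For any plant, $u\in\mathcal U$ forces $s^*=0$. The optimality conditions of (9) then supply multipliers for the hard problem, and stationarity in $s$ gives $\mu_1+\mu_2\le\rho\mathbf 1$. Thus (a) is necessary for (i).

## VII. Conclusion

Under the hypotheses and side conditions used in [1], its three guarantees follow from a multiplier inequality, a scalar comparison, and the stability of the impedance model. The adaptation laws play no part once the state is confined to a compact set and the closed-loop residual has bounded size and rate. Deriving those hypotheses from the plant data and the gains is a separate problem, which we have not addressed.

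## Appendix: Proof of Theorem 1

### 1) Statement (i)

The minimiser of the hard problem is feasible for (9) with zero slack. This fact, followed by (10), (9c) and Assumption 4(a), gives

$$\phi(\ddot q_{\rm cmd})+\rho\mathbf 1^\top s^*+\tfrac{\varepsilon_s}{2}\|s^*\|^2\ \le\ \phi^\circ\ \le\ \phi(\ddot q_{\rm cmd})+\rho\mathbf 1^\top s^*.$$

Hence $s^*=0$, and (9c) says that $u\in\mathcal U$. ∎

### 2) Statement (ii)

We first bound the true acceleration. The arithmetic–geometric mean inequality and $\nu(2\alpha_o-\nu)\le\alpha_o^2$ give

$$m_i\ge\frac{\bar\omega_1}{\sqrt{\nu(2\alpha_o-\nu-\gamma_i)}}\ge\frac{\bar\omega_1}{\alpha_o}.$$

By (4) and (5), $\dot e_o=-\alpha_oe_o-\dot d_{\rm CBF}$. Lemma 1 therefore applies to $\pm e_{o,i}$ with $b=m_i$ and $\lambda=\alpha_o$, and yields

$$|e_{o,i}(t)|\le m_i+\eta_i(t),\qquad \eta_i(t)=e^{-\alpha_ot}\,(|e_{o,i}(0)|-m_i)_+.$$

At $a=\ddot q_{\rm cmd}$, the middle term of (9b) equals $\ddot q+e_o$. Thus, for any initial condition,

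$$\alpha_A(x)-\eta\le\ddot q\le\alpha_B(x)+\eta. \tag{12}$$

Under Assumption 4(b), $\eta=0$. Fix a joint and drop its index. Define the speed limit $p(q)=V$ for a joint in $\mathcal J_v$, and $p(q)=V\big(1-(q/Q)_+^{\,l}\big)$ for a joint in $\mathcal J_p$. The function $p$ is nonincreasing, and it is $C^1$ because $l\ge2$. By (6),

$$h(x)\ge0\iff \dot q\le p(q)\ \text{ and }\ p(q)\ge0.$$

Both inequalities hold at $t=0$. From (7), (12) and $(\dot q)_+\ge\dot q$,

$$\ddot q\le p'(q)\dot q-\gamma\,(\dot q-p(q)).$$

Lemma 1 with $g=\dot q-p(q)$, $b=0$ and $\lambda=\gamma$ shows that $\dot q\le p(q)$ for all time.

Wherever $p(q)<0$, it follows that $\dot q<0$, so $\frac{d}{dt}p(q)=p'(q)\dot q\ge0$. Lemma 1 with $g=-p(q)$ and $b=\lambda=0$ shows that $p(q)\ge0$ for all time. Hence $h(x(t))\ge0$.

Since $\alpha_A(x)=-\alpha_B(-x)$, the same argument applies to $-q$ and gives $h(-x(t))\ge0$. This holds for every joint, so $x(t)\in\mathcal C^*$. ∎

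### 3) Statement (iii)

The pose $z=h_z(q)$ is bounded on $\mathcal X$, so it suffices to show that $z_{\rm imp}$ is UUB. This is immediate under the third alternative of Assumption 4(c).

Under the first alternative, compactness gives $\sigma>0$ with $\|J^\top v\|\ge\sigma\|v\|$ on $\mathcal X$ for all $v\in\mathbb R^6$. Then (1) gives

$$\sigma\|F_h\|\le\|M\ddot q+C\dot q+G+\tau_d-u\|.$$

The torque $u$ is bounded by (i), and $\tau_d$ is bounded by Assumption 1. The acceleration obeys (12), and $M$, $C\dot q$, $G$, $\alpha_A$, $\alpha_B$ are bounded on $\mathcal X$. With $R=\|(y,\dot y,e_o)(0)\|$, we obtain

$$\|F_h(t)\|\le L_1\,(1+Re^{-\alpha_ot}),$$

where $L_1$ is independent of the solution. Under the second alternative, this estimate holds by hypothesis.

The unforced system (2) is exponentially stable. Indeed, each characteristic root $\zeta$ satisfies

$$(v^*M_dv)\,\zeta^2+(v^*B_dv)\,\zeta+v^*K_dv=0$$

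for some nonzero $v\in\mathbb C^6$. The three coefficients are positive, so $\operatorname{Re}\zeta<0$. Variation of constants now gives $L_2>0$ and $\delta\in(0,\alpha_o)$, both independent of the solution, such that

$$\|y(t)\|\le L_2\,(1+Re^{-\delta t}).$$

Consequently, for all $t\ge\delta^{-1}\ln(1+R)$,

$$\|z_{\rm imp}(t)-z(t)\|\le\sup_{t'\ge0}\|z_d(t')\|+\max_{x\in\mathcal X}\|h_z(q)\|+2L_2.$$

The same constants work from any initial time, so the error is UUB. ∎
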